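\documentclass[10pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Joint input and output selection for pole placement in bounded-degree networks: a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

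\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many state variables of a linear time-invariant network must be actuated and measured so that static output feedback among them can place the closed-loop poles arbitrarily.
Let $n$ be the number of state variables, and let $c$ be the least number that must be equipped for controllability and observability.
We prove that, for every network of bounded degree and every choice of its weights, the answer lies between $\max\{c,\sqrt n\}$ and $c+\mathcal O(\sqrt n)$.
With a controller of order $q$, it is $\Theta(c+n/(\sqrt n+q))$.
The static upper bound comes from a single set of $\mathcal O(\sqrt n)$ variables: once these are equipped, static feedback can assign all the poles that dynamic feedback can move.
We compute this set in polynomial time, and the gains in randomized polynomial time.
For strongly connected networks with a Hamiltonian path and a self-loop at every node, we show that the answer is $\lceil\sqrt n\rceil$ or $\lceil\sqrt n\rceil+1$ for almost all weights.
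\end{abstract}

\section{Introduction}\label{sec:intro}

In a large multi-agent system, only a few agents can be given an actuator, a sensor and a long-range link to a ground station.
These agents are usually selected so as to make the network controllable and observable.
The reason is that these two properties allow a feedback controller to place the closed-loop poles at will.

For structural controllability~\cite{lin} alone, or structural observability alone, a minimum selection can be found in polynomial time~\cite{pequito}.
For given numerical weights the problem is NP-hard~\cite{olshevsky}, as is its joint version~\cite{ramosnum}.
Ramos, Aguiar and Pequito~\cite{source} formulated the joint structural problem, in which an agent is paid for once whether it is actuated, measured or both.
They proposed a matching-based algorithm for strongly connected networks.
We adopt their cost function, although our results do not depend on their algorithm.

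A minimum selection can hide a large cost in the controller.
A strongly connected network with a self-loop at each of its $n$ nodes is structurally controllable and observable from any one agent (compare~\cite{cowan}).
To place the poles through that agent, however, the controller needs $n-1$ states.
Designs that exclude structurally fixed modes~\cite{pequito} do not limit the order of the controller either.
The joint cost suggests a way out: $s$ agents that both measure and actuate provide $s^2$ static gains.
A count of parameters thus leaves room for about $\sqrt n$ agents to place all the poles with no controller memory.

Whether the gains can actually do so is the static output feedback problem.
Consider a system with $m$ independent inputs and $p$ independent outputs.
Kimura~\cite{kimura} showed that the poles of a controllable and observable system can be placed approximately if $m+p>n$, which here means equipping half of the network.
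Wang~\cite{wang92,wang96} proved that $mp>n$ suffices for a generic system; see~\cite{rsw} for an elementary proof and~\cite{rw} for dynamic controllers.
Networks with a given sparsity pattern form a null set of systems, so Wang's theorem does not apply to them, and its conclusion can fail badly (Proposition~\ref{prop:hub}).
Algebraic and graphical conditions for a given configuration were obtained in~\cite{reinschke,sefik}, and pole placement for a given system is NP-hard~\cite{fu}.
We know of no earlier sublinear bound, valid for all bounded-degree networks, on the number of agents that must be added to a controllable and observable selection.

This leads to the following research question.

\begin{description}
\item[\textsf{\textbf{RQ}}] How many agents must be actuated and measured so that a static controller, or a controller of prescribed order, can place all the poles of the network?
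\end{description}

For networks of bounded degree and arbitrary weights, we answer it up to a constant factor, for every controller order (Theorems~\ref{th:main} and~\ref{th:law}).
No genericity or connectivity is assumed, so Laplacian, symmetric and unit weights are covered.
For generic weights on strongly connected networks with all self-loops and a Hamiltonian path, we answer the static question to within one agent (Corollary~\ref{cor:sharp}).
We also show that, in discrete time, static stabilization alone can require about $n^{1/3}$ agents on a ring (Proposition~\ref{prop:stab}).

The main new tool is Lemma~\ref{lem:horizon}.
For every matrix of bounded degree, it finds at most $n/k$ dedicated inputs after whose addition everything reachable is reachable in $\mathcal O(k)$ steps.
Earlier trade-offs between inputs and time concern weights that are generic or can be designed~\cite{sundaram,time}, or inputs that may act on all state variables~\cite{han}.
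We then let $\mathcal O(k)$ agents of the network hold the state of a Brasch--Pearson compensator~\cite{bp}.
It is classical that a dynamic controller is a static one for an enlarged plant, and a separate network of nodes serves as a compensator in~\cite{wcn}.
Here the memory is taken from the plant itself.

The paper proceeds as follows.
Section~\ref{sec:prob} states the problem, and Section~\ref{sec:main} contains the results and their proofs.
Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:conclusion} lists what remains open.

\subsection*{Notation}

Let $[n]=\{1,\ldots,n\}$, let $\mathbb I$ be an identity matrix, and let $e_i$ be its $i$-th column.
For $\cI\subseteq[n]$, the matrix $E_\cI$ has the columns $e_i$, $i\in\cI$.
We write $M[\cW]$ for the principal submatrix of $M$ indexed by $\cW$.
All matrices and polynomials are real.

The digraph $\cG(A)$ of $A\in\R^{n\times n}$ has node set $[n]$, and an edge from $i$ to $j$ if $A_{ji}\neq0$.
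Each node is an agent with one state variable.
Two distinct nodes are \emph{neighbors} if an edge joins them in either direction, and $\cN[\cT]$ consists of the nodes of $\cT$ and their neighbors.
We denote by $\Delta$ the maximum out-degree, not counting self-loops, and by $\delta$ the average of $|\cN[\{v\}]|$ over $v\in[n]$.
Thus, $1\le\delta\le2\Delta+1$.
An \emph{out-tree} is a rooted tree whose edges point away from the root.

A \emph{realization} of a structural matrix $\bar A\in\{0,\star\}^{n\times n}$ replaces each $\star$ by a real number, possibly zero.
A property holds for \emph{almost all} realizations if it holds outside a proper algebraic subset of them.
The digraph $\cG(\bar A)$ and its parameters $\Delta$ and $\delta$ are defined from the positions of the stars.

For $t\ge1$, the subspace reachable from $\cI$ in $t$ steps is
\[
\cR_t(\cI)=\operatorname{span}\{A^je_i:\ i\in\cI,\ 0\le j<t\},
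\]
and $\cR(\cI)=\bigcup_t\cR_t(\cI)$ is the controllable subspace.
The \emph{minimal part} of a system $(A,B,C)$ is its controllable subspace modulo the unobservable vectors in that subspace.
Its \emph{fixed polynomial} $\varphi$ is $\det(z\mathbb I-A)$ divided by the characteristic polynomial of the minimal part.
So $\varphi=1$ exactly when the system is controllable and observable.
We use two standard facts.
\begin{itemize}
\item[(F1)] Under any linear output feedback controller, the closed-loop characteristic polynomial is $\varphi$ times that of the minimal part under the same controller.
\item[(F2)] Replacing $A$ by $A+BKC$ changes neither $\varphi$ nor the column space of $[B,AB,\ldots,A^{t-1}B]$, for any $t$.
\end{itemize}

\section{Problem statement}\label{sec:prob}

Consider a network in which the agents in $\cI$ are actuated and those in $\cJ$ are measured,
\begin{equation}\label{eq:plant}
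x(t+1)=Ax(t)+E_\cI u(t),\qquad y(t)=E_\cJ^\top x(t),
\end{equation}
and denote its fixed polynomial by $\varphi_{\cI,\cJ}$.
A \emph{controller of order $q$} has the form
\begin{equation}\label{eq:controller}
u(t)=K_{11}y(t)+K_{12}\xi(t),\qquad \xi(t+1)=K_{21}y(t)+K_{22}\xi(t),
\end{equation}
with $\xi(t)\in\R^q$.
It is \emph{static} if $q=0$.
No sparsity is imposed on the gains, as is appropriate when the equipped agents share a ground station.

Let $\cQ=\{n+1,\ldots,n+q\}$.
The closed-loop matrices of~\eqref{eq:plant}--\eqref{eq:controller} are exactly the matrices obtained from $\diag(A,0_{q\times q})$ by changing entries in $(\cI\cup\cQ)\times(\cJ\cup\cQ)$.
We call their characteristic polynomials \emph{closed-loop polynomials}.

As in~\cite{source}, the cost of a selection is $|\cI\cup\cJ|$, so nothing is lost by taking $\cI=\cJ=\cS$.
We call $\cS$ \emph{admissible} if $(A,E_\cS,E_\cS^\top)$ is controllable and observable, and we denote the least size of an admissible set by $c(A)$.
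We call $\cS$ \emph{$q$-assigning} if every monic polynomial of degree $n+q$ is the closed-loop polynomial of some controller of order $q$.

\medskip
\noindent$\mathcal P_q$\quad Given $A$ and $q\ge0$, find a set that attains
\[
\sigma_q(A)=\min\{|\cS|:\ \cS\subseteq[n]\text{ is $q$-assigning}\}.
\]

For a structural matrix, we define $c(\bar A)$ and $\sigma_q(\bar A)$ by requiring one set $\cS$ to work for almost all realizations.
Then $c(\bar A)$ is the optimal value of the problem posed in~\cite{source}.
Apart from Proposition~\ref{prop:stab}, everything below applies equally in continuous time.

\section{Joint input and output selection for pole placement}\label{sec:main}

\subsection{Arbitrary weights}

We start from the classical bound on the order of a compensator.

\begin{lemma}[\cite{bp}]\label{lem:bp}
Let $(A,B,C)$ have $n$ states and fixed polynomial $\varphi$.
If the columns of $[B,AB,\ldots,A^qB]$ span the controllable subspace, then every monic multiple of $\varphi$ of degree $n+q$ is the closed-loop polynomial of a controller of order $q$.\hfill$\circ$
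\end{lemma}

We recall the construction, since we need its complexity.
By (F1), we may pass to the minimal part, which inherits the hypothesis.
If that part has no states there is nothing to do, so assume that $(A,B,C)$ is controllable and observable and $n\geq1$.
By~\cite{bp}, there are a matrix $K_0$ and a vector $h$ such that $\hat A=A+BK_0C$ is observable from the single output $h^\top C$.

Put $p=\det(z\mathbb I-\hat A)$ and $\theta(v)=h^\top C\adj(z\mathbb I-\hat A)v$.
The map $\theta$ is a bijection from $\R^n$ onto the polynomials of degree less than $n$, and $\theta(\hat Av)\equiv z\theta(v)\pmod p$.
Given a target $\chi$, the hypothesis and (F2) therefore provide vectors $g_0,\ldots,g_q$ such that
\[
\chi+\sum_{j=0}^qz^j\theta(Bg_j)=p\,r
\]
for a polynomial $r$, which is monic of degree $q$.
The controller with transfer matrix $K_0+r^{-1}(\sum_jz^jg_j)h^\top$, realized in companion form with $q$ states, has closed-loop polynomial $\chi$.

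The next lemma makes the hypothesis of Lemma~\ref{lem:bp} hold with a small $q$.

\begin{lemma}\label{lem:horizon}
Let $A\in\R^{n\times n}$ and $k\ge1$.
Let $\cV\subseteq[n]$ be maximal, under inclusion, such that the $k|\cV|$ vectors $A^je_v$, with $v\in\cV$ and $0\le j<k$, are linearly independent.
Then $|\cV|\le n/k$, and every $\cI\supseteq\cV$ satisfies
\[
\cR_L(\cI)=\cR(\cI),\qquad\text{where } L=(\Delta+2)(k-1)+1.
\]
\hfill$\circ$
\end{lemma}

\begin{proof}
The bound on $|\cV|$ follows from independence.
For each node $v$, there is a monic polynomial $\pi_v$ of degree $d_v\le k-1$ such that
\begin{equation}\label{eq:local}
\pi_v(A)e_v\in\cR_k(\cV).
\end{equation}
For $v\in\cV$ we take $\pi_v=1$, and for $v\notin\cV$ this follows from maximality.

Let $w$ be orthogonal to $\cR_L(\cI)$.
We must show that $w$ is orthogonal to $\cR(\cI)$.
Define the sequences $f_v(t)=w^\top A^te_v$, for $t\ge0$.
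They satisfy
\begin{equation}\label{eq:dual}
f_v(t+1)=\sum_uA_{uv}f_u(t).
\end{equation}
Let polynomials act on sequences through the shift, $(zf)(t)=f(t+1)$.
A sequence annihilated by a monic polynomial of degree $d$ is determined by its first $d$ terms.

Put $M=L-k=(\Delta+1)(k-1)$.
For $0\le t\le M$, relation~\eqref{eq:local} gives $A^t\pi_v(A)e_v\in\cR_L(\cI)$, and hence $(\pi_vf_v)(t)=0$.
Let $g_v$ be the sequence that is annihilated by $\pi_v$ at all times and has the same first $d_v$ terms as $f_v$.
(If $d_v=0$, then $g_v=0$.)
By the recurrence,
\begin{equation}\label{eq:agree}
g_v(t)=f_v(t)\qquad\text{for all $v$ and }0\le t\le M.
\end{equation}

We claim that the sequences $g_v$ satisfy~\eqref{eq:dual} at all times.
Consider the residual
\[
h_v(t)=g_v(t+1)-\sum_uA_{uv}g_u(t).
\]
It involves only $v$ and the at most $\Delta$ other nodes to which $v$ has an edge.
So it is annihilated by the product of the corresponding polynomials $\pi_u$, which is monic of degree at most $M$.
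By~\eqref{eq:dual} and~\eqref{eq:agree}, the first $M$ terms of $h_v$ vanish.
Thus $h_v=0$, as claimed.

The families $(f_v)$ and $(g_v)$ obey the same recursion and agree at $t=0$, so they are equal.
In particular, $\pi_i$ annihilates $f_i$ at all times.
If $i\in\cI$, then the first $L>d_i$ terms of $f_i$ vanish, and so $f_i=0$.
Therefore, $w$ is orthogonal to $\cR(\cI)$.
\end{proof}

Next, we show that agents of the network can replace states of the controller.

\begin{lemma}\label{lem:memory}
Let $\cT\subsetneq[n]$ have $\tau$ elements, and let $\cI,\cJ\supseteq\cN[\cT]$.
If $\cR_{q+\tau+1}(\cI)=\cR(\cI)$, then every monic multiple of $\varphi_{\cI,\cJ}$ of degree $n+q$ is the closed-loop polynomial of~\eqref{eq:plant} with a controller of order $q$.\hfill$\circ$
\end{lemma}

\begin{proof}
Let $A_0$ be $A$ with the rows and columns in $\cT$ set to zero.
The matrix $A_0-A$ is supported on $\cN[\cT]\times\cN[\cT]\subseteq\cI\times\cJ$, so $A_0$ results from $A$ by static output feedback.
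By (F2), it has the same fixed polynomial and the same reachable subspaces.

The system $(A_0,E_\cI,E_\cJ^\top)$ is a direct sum of two systems.
One is $(0,\mathbb I,\mathbb I)$ on $\cT$, which is controllable and observable.
The other, $\Sigma$, has state matrix $A[[n]\setminus\cT]$, inputs at $\cI\setminus\cT$ and outputs at $\cJ\setminus\cT$.
Hence, $\Sigma$ has fixed polynomial $\varphi_{\cI,\cJ}$, and it reaches its whole controllable subspace in $q+\tau+1$ steps.
By Lemma~\ref{lem:bp}, a controller of order $q+\tau$ gives $\Sigma$ any prescribed monic multiple of $\varphi_{\cI,\cJ}$ of degree $(n-\tau)+(q+\tau)=n+q$.

Index the states of this controller by $\cT\cup\cQ$.
The closed-loop matrix then differs from $\diag(A_0,0_{q\times q})$, and so from $\diag(A,0_{q\times q})$, only in $(\cI\cup\cQ)\times(\cJ\cup\cQ)$.
Therefore, it is a closed-loop matrix of~\eqref{eq:plant} with a controller of order $q$.
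\end{proof}

Algorithm~\ref{alg:main} combines the last two lemmas.

\begin{algorithm}[H]
\caption{Additional agents for $\mathcal P_q$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input}: a matrix $A\in\R^{n\times n}$ and an order $q\ge0$
\STATE \textbf{output}: a set $\cS_q\subseteq[n]$ of agents to actuate and measure
\IF{$2\sqrt{(\Delta+2)\delta n}\le(\Delta+2)n/(q+1)$}
\STATE \textbf{set} $k=\big\lceil\sqrt{n/((\Delta+2)\delta)}\,\big\rceil$
\ELSE
\STATE \textbf{set} $k=\lceil(q+1)/(\Delta+2)\rceil$
\ENDIF
\STATE \textbf{set} $\cV=\emptyset$
\FOR{$v=1,\ldots,n$}
\STATE \textbf{add} $v$ to $\cV$ if the vectors $A^je_u$, with $u\in\cV\cup\{v\}$ and $0\le j<k$, are linearly independent
\ENDFOR
\STATE \textbf{set} $\tau=\max\{0,(\Delta+2)(k-1)-q\}$
\STATE \textbf{select} a set $\cT$ of $\tau$ nodes with the fewest neighbors
\STATE \textbf{set} $\cS_q=\cV\cup\cN[\cT]$
\end{algorithmic}
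\end{algorithm}

The selected agents play three roles.
Those in $\cV$ shorten the time needed to steer the network, and with it the memory that a controller needs.
Those in $\cT$ provide that memory.
The neighbors of $\cT$ allow the feedback to cancel the physical coupling between the memory and the remaining agents.

\begin{theorem}\label{th:main}
For every $A\in\R^{n\times n}$ and $q\ge0$, Algorithm~\ref{alg:main} returns a set with
\[
|\cS_q|\le\beta_q:=\min\left\{2\sqrt{(\Delta+2)\,\delta\, n},\ \frac{(\Delta+2)\,n}{q+1}\right\}.
\]
For all $\cI,\cJ\supseteq\cS_q$, the closed-loop polynomials of~\eqref{eq:plant} with controllers of order $q$ are exactly the monic multiples of $\varphi_{\cI,\cJ}$ of degree $n+q$.
In particular:
\begin{itemize}
\item[(i)] the union of $\cS_q$ with any admissible set is $q$-assigning;
\item[(ii)] if $\cI,\cJ\supseteq\cS_0$ and a controller of some order stabilizes~\eqref{eq:plant}, then so does a static controller.\hfill$\circ$
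\end{itemize}
\end{theorem}

\begin{proof}
With the first choice of $k$, we have $k-1\le(k-1)^2<n/((\Delta+2)\delta)$, so $\tau<n$.
Since $\cT$ consists of nodes with the fewest neighbors, $|\cN[\cT]|\le\delta\tau$.
Hence,
\[
|\cS_q|\le\frac nk+\delta(\Delta+2)(k-1)\le2\sqrt{(\Delta+2)\delta n}.
\]
With the second choice, $(\Delta+2)(k-1)\le q$.
Then $\tau=0$ and $|\cS_q|\le n/k\le(\Delta+2)n/(q+1)$.

In both cases, $q+\tau+1\ge(\Delta+2)(k-1)+1$.
So Lemma~\ref{lem:horizon} gives the hypothesis of Lemma~\ref{lem:memory}, and every monic multiple of $\varphi_{\cI,\cJ}$ of degree $n+q$ is attained.
By (F1), no other polynomial is.
For~(i), a superset of an admissible set has fixed polynomial $1$.
For~(ii), the existence of a stabilizing controller forces $\varphi_{\cI,\cJ}$ to be stable, and we assign a stable multiple of it.
\end{proof}

By transposition, $\Delta$ may also be taken to be the maximum in-degree.
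The bound remains useful when there are hubs: if the average degree is bounded, then $\beta_0=\mathcal O(\sqrt{(\Delta+2) n})$, which is $o(n)$ whenever $\Delta=o(n)$.

We now combine Theorem~\ref{th:main} with the classical count of parameters~\cite{wh}.

\begin{theorem}\label{th:law}
For every $A\in\R^{n\times n}$ and $q\ge0$,
\begin{equation}\label{eq:law}
\max\left\{c(A),\frac{n}{\sqrt n+2q}\right\}\le\sigma_q(A)\le c(A)+\beta_q\le c(A)+\frac{5(\Delta+2)\,n}{\sqrt n+2q}.
\end{equation}
The same inequalities hold for every structural matrix $\bar A$.
Thus, for bounded $\Delta$, we have $\sigma_q=\Theta\big(c+n/(\sqrt n+q)\big)$.\hfill$\circ$
\end{theorem}

\begin{proof}
Let $\cS$ be $q$-assigning, with $|\cS|=s$.
By (F1), it is admissible, so $s\ge c(A)\ge1$.
We claim that
\begin{equation}\label{eq:count}
s^2+2sq\ge n+q.
\end{equation}
If $q\ge1$, the controllers for which $(K_{22},K_{21}e_1)$ is controllable are dense.
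A change of controller coordinates puts this pair in companion form and leaves $s^2+2sq$ free parameters.
If $q=0$, there are $s^2$ parameters to begin with.
Were~\eqref{eq:count} false, the $n+q$ coefficients of the closed-loop polynomial would be algebraically dependent polynomials in these parameters.
By continuity, the dependence would hold for all controllers, a contradiction.
Now either $s\ge\sqrt n$, or~\eqref{eq:count} gives $s(\sqrt n+2q)\ge n$.
This proves the first inequality in~\eqref{eq:law}.

The second inequality is Theorem~\ref{th:main}(i).
For the third, $\delta\le2\Delta+1$ gives $\beta_q\sqrt n\le3(\Delta+2)n$, and we also have $2q\beta_q\le2(\Delta+2)n$.
Add these two bounds.

For a structural matrix, the lower bound follows in the same way.
Almost all realizations have the digraph $\cG(\bar A)$ and give the same outcome in each of the finitely many possible independence tests.
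With ties in the choice of $\cT$ broken by index, Algorithm~\ref{alg:main} returns the same set $\cS_q$ for all of them.
Its union with a set attaining $c(\bar A)$ gives the upper bound.
\end{proof}

We turn to the computational cost.

\begin{proposition}\label{prop:complexity}
\leavevmode
\begin{itemize}
\item[(i)] For rational $A$, Algorithm~\ref{alg:main} runs in polynomial time.
Given a rational target polynomial allowed by Theorem~\ref{th:main}, a rational controller that attains it can be computed in expected polynomial time.
\item[(ii)] For a structural matrix $\bar A$, a randomized polynomial-time algorithm returns, with probability at least $1-2^{-n}$, a set of size at most $(5\Delta+12)\sigma_q(\bar A)$ that is $q$-assigning for almost all realizations.\hfill$\circ$
\end{itemize}
\end{proposition}

\begin{proof}
(i) If $k>n$, then $\cV=\emptyset$.
Otherwise, the algorithm performs $n$ rank tests on columns of $\mathbb I,A,\ldots,A^{n-1}$.
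The constructions in Lemmas~\ref{lem:bp} and~\ref{lem:memory} consist of rational linear algebra and one polynomial division, except for the choice of $(K_0,h)$.
The determinant of the relevant observability matrix is a nonzero polynomial in $(K_0,h)$ of degree at most $n^2$.
By the Schwartz--Zippel lemma, random entries from $\{1,\ldots,2n^2\}$ succeed with probability at least $1/2$, and success can be checked.

(ii) Run Algorithm~\ref{alg:main} with random weights from $\{1,\ldots,2^nn^3\}$.
A test that fails generically fails for all weights.
Each of the at most $n$ tests that succeed in the generic run is certified by a minor of degree at most $n^2$.
So we obtain the generic set $\cS_q$ with probability at least $1-2^{-n}$.
Add a minimum dedicated input set for structural controllability and a minimum dedicated output set for structural observability, both computable in polynomial time~\cite{pequito}.
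Each has size at most $c(\bar A)$.
By~\eqref{eq:law}, the total is at most $(2+5(\Delta+2))\sigma_q(\bar A)$.
\end{proof}

\subsection{Generic weights}

In Algorithm~\ref{alg:main}, different agents supply the inputs and the memory.
For generic weights, the same agents can do both, and no neighbors need to be equipped.

\begin{theorem}\label{th:forest}
Let every diagonal entry of $\bar A$ be $\star$, and let $\cS\subseteq[n]$ have $s\ge2$ elements.
Suppose that
\begin{itemize}
\item[(a)] every node of $\cG(\bar A)$ has a path to $\cS$, and
\item[(b)] $\cG(\bar A)$ has a spanning forest of $s$ out-trees, rooted at the nodes of $\cS$, each with at most $s-1$ nodes.
\end{itemize}
Then $\cS$ is $0$-assigning for almost all realizations of $\bar A$.\hfill$\circ$
\end{theorem}

The case $s=n$ is trivial, so let $\cU=[n]\setminus\cS$ have $N\ge1$ elements.
If we number the nodes of $\cS$ first, the static closed-loop matrices are
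\[
M(K)=\begin{bmatrix}K&F\\G&H\end{bmatrix},\qquad K\in\R^{s\times s},
\]
where $F$, $G$ and $H$ are blocks of $A$.
For $Y=[y_1,\ldots,y_s]\in\R^{s\times s}$, set $x_s=0$ and $x_{j-1}=Hx_j+Gy_j$ for $j=s,\ldots,1$.
This defines two linear maps,
\[
X(Y)=[x_1,\ldots,x_s]\in\R^{N\times s},\qquad \rho(Y)=x_0=\sum_{j=1}^sH^{j-1}Gy_j\in\R^N.
\]
The following criterion is a state-space form of Wang's linearization around a dependent compensator~\cite{wang96,rsw}, arranged so that it can be verified on a sparsity pattern.

\begin{lemma}\label{lem:criterion}
Suppose that $\Gamma=[G,HG,\ldots,H^{s-2}G]$ has rank $N$.
Let $W\in\R^{s\times s}$ be invertible, and let $Y_0$ be $W$ with its last column set to zero.
Put
\[
\tilde H=H-X(Y_0)W^{-1}F,\qquad \gamma^\top=e_s^\top W^{-1}F.
\]
If $\rho(Y_0)=0$ and $(\tilde H,\gamma^\top)$ is observable, then $\cS$ is $0$-assigning.\hfill$\circ$
\end{lemma}

\begin{proof}
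For a monic polynomial $r$ of degree $s$, let $C_r$ be its companion matrix, with ones on the superdiagonal and the negated coefficients in the last row.
Then $e_1^\top(z\mathbb I-C_r)^{-1}e_s=1/r$.
Let $Y$ be invertible and $X=X(Y)$.
Since $Xe_s=0$, the recursion for the $x_j$ reads $GY+HX=XC_r+\rho(Y)e_1^\top$.
With $K=(YC_r-FX)Y^{-1}$, we obtain
\begin{equation}\label{eq:similar}
\begin{bmatrix}Y&0\\X&\mathbb I\end{bmatrix}^{-1}M(K)\begin{bmatrix}Y&0\\X&\mathbb I\end{bmatrix}
=\begin{bmatrix}C_r&Y^{-1}F\\ \rho(Y)e_1^\top&H-XY^{-1}F\end{bmatrix}.
\end{equation}

As $\Gamma$ has rank $N$, there is an affine map $\Lambda:\R^N\to\R^{s\times s}$ with $\Lambda(w)e_s=0$ and $\rho(\Lambda(w))=w-H^{s-1}GWe_s$.
Take
\[
W_\varepsilon=W+\varepsilon\Lambda(w),\qquad Y=W_\varepsilon\diag(1,\ldots,1,\varepsilon).
\]
Then $Y=Y_0+\varepsilon\Lambda(w)+\varepsilon We_se_s^\top$, so $\rho(Y)=\varepsilon w$.
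Suppose that $\varepsilon\ne0$ and that $W_\varepsilon$ is invertible.
From $Xe_s=0$ we get $XY^{-1}=XW_\varepsilon^{-1}$.
Conjugating~\eqref{eq:similar} by $\diag(\varepsilon\mathbb I,\mathbb I)$ shows that $M(K)$ is similar to
\[
\tilde M(\varepsilon,r,w)=\begin{bmatrix}C_r&\diag(\varepsilon,\ldots,\varepsilon,1)W_\varepsilon^{-1}F\\ we_1^\top&H-XW_\varepsilon^{-1}F\end{bmatrix}.
\]

The matrix $\tilde M$ is a smooth function of its arguments wherever $W_\varepsilon$ is invertible, including at $\varepsilon=0$.
There, its right-hand blocks are $e_s\gamma^\top$ and $\tilde H$, and a Schur complement gives
\begin{equation}\label{eq:division}
\det\big(z\mathbb I-\tilde M(0,r,w)\big)=r\det(z\mathbb I-\tilde H)-\gamma^\top\adj(z\mathbb I-\tilde H)w.
\end{equation}
By observability, the last term ranges bijectively over the polynomials of degree less than $N$ as $w$ ranges over $\R^N$.
By division with remainder,~\eqref{eq:division} is an affine bijection from the pairs $(r,w)$ onto the monic polynomials of degree $n$.

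Given a target $\chi$, choose $(r,w)$ that attains it at $\varepsilon=0$.
By the implicit function theorem, $\chi$ is also attained for all small $\varepsilon\neq0$, at nearby values of $(r,w)$.
The corresponding $M(K)$ has characteristic polynomial $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:forest}]
Since $N\ge1$, condition~(b) gives $s\ge3$.
We construct $W$ as a rational function of the weights, and check that the conditions of Lemma~\ref{lem:criterion} hold generically.

First, we choose special weights for $G$ and $H$.
Take polynomials $\eta_1,\ldots,\eta_s$ of degree $s-2$, each with $s-2$ distinct real roots, such that any $s-1$ of them are linearly independent.
This is possible because the condition on the roots is open and nonempty, and the condition of independence is dense.
Let $Y^\ast_{ij}$ be the coefficient of $z^{j-1}$ in $\eta_i$, for $i,j\in[s]$, so that $Y^\ast e_s=0$.
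Let $\cU_i$ be the set of non-root nodes of the $i$-th tree, so that $|\cU_i|\le s-2$.
Give weight $1$ to the forest edges, and use distinct roots of $\eta_i$ as the self-loop weights on $\cU_i$.
Set all other entries of $G$ and $H$ to zero.

Now $H$ is block diagonal, with triangular blocks $H_i=H[\cU_i]$ after reordering, and $Ge_i$ is the indicator vector of the children of the $i$-th root.
The left eigenvector of $H_i$ for the self-loop weight of a node $v$ is nonzero exactly on $v$ and its ancestors in $\cU_i$.
Exactly one of these nodes is a child of the root.
By the eigenvector test, $H_i$ is controllable from $Ge_i$, and therefore $\Gamma$ has rank $N$.
Moreover, $\eta_i(H_i)=0$, so $\rho(Y^\ast)=\sum_i\eta_i(H)Ge_i=0$.

Second, we let $G$ and $H$ vary.
Whenever $\Gamma$ has rank $N$, let $Y_0$ be the orthogonal projection of $Y^\ast$ onto the subspace $\{Y:\ Ye_s=0,\ \rho(Y)=0\}$.
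On the stacked first $s-1$ columns this projection is $\mathbb I-\Gamma^\top(\Gamma\Gamma^\top)^{-1}\Gamma$, so $Y_0$ is rational in $(G,H)$.
Let $f\in\R^s$ be the vector of signed maximal minors of those columns of $Y_0$, so that $f^\top Y_0=0$.
At the special weights, $Y_0=Y^\ast$ and no entry of $f$ is zero.
Hence, for almost all $(G,H)$, the matrix $\Gamma$ has rank $N$ and no entry of $f$ is zero.
For these weights, $W=Y_0+fe_s^\top$ is invertible, and $e_s^\top W^{-1}=f^\top/\|f\|^2$.

It remains to check that $(\tilde H,\gamma^\top)$ is observable.
The determinant of its observability matrix is rational in $(F,G,H)$, so it suffices to find one point where it is nonzero.
Let $\cU'$ be the set of nodes of $\cU$ with an edge into $\cS$.
By~(a), every node of $\cU$ has a path to $\cU'$ inside $\cU$, and it also has a self-loop.
Lin's theorem~\cite{lin}, in its dual form, then states that for almost all $H$ there is a vector $\gamma_0$, supported on $\cU'$, with $(H,\gamma_0^\top)$ observable.

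Fix $(G,H)$ with all the above properties.
Since no entry of $f$ is zero, there is a realization $F_0$ of the block $F$ with $e_s^\top W^{-1}F_0=\gamma_0^\top$.
For $F=\lambda F_0$, the pair in question is $(H-\lambda X(Y_0)W^{-1}F_0,\ \lambda\gamma_0^\top)$.
It is observable for all small $\lambda\ne0$, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\cG(\bar A)$ be strongly connected, with a self-loop at every node.
If it has a spanning out-tree in which each node has at most $b\ge1$ children, then
\[
\lceil\sqrt n\,\rceil\le\sigma_0(\bar A)\le\lceil\sqrt{bn}\,\rceil+1.
\]
If it has a Hamiltonian path, then $\sigma_0(\bar A)\in\{\lceil\sqrt n\rceil,\lceil\sqrt n\rceil+1\}$, and $\sigma_0(\bar A)=s$ whenever $(s-1)^2<n\le s(s-1)$ for an integer $s$.\hfill$\circ$
\end{corollary}

\begin{proof}
The lower bound is in Theorem~\ref{th:law}.
Let $s=\lceil\sqrt{bn}\rceil+1$ and $\ell=\lceil\sqrt{n/b}\rceil$.
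We may assume $s<n$, since $[n]$ is $0$-assigning.
While the tree has at least $\ell$ nodes, detach the subtree of a lowest node whose subtree has at least $\ell$ nodes.
Each detached piece has at most $1+b(\ell-1)\le s-1$ nodes, and the remainder has fewer than $\ell\le s-1$.
There are at most $\lceil n/\ell\rceil\le s-1$ nonempty pieces.
Delete further edges until there are exactly $s$ trees, and apply Theorem~\ref{th:forest} to their roots.

A Hamiltonian path is the case $b=1$.
If $(s-1)^2<n\le s(s-1)$, we can cut it directly into $s$ nonempty paths of at most $s-1$ nodes, and $s=\lceil\sqrt n\rceil$.
\end{proof}

\subsection{Two further lower bounds}

The dependence on the degree in Theorem~\ref{th:law} cannot be removed.

\begin{proposition}\label{prop:hub}
Suppose that deleting one node of $\cG(A)$ leaves weakly connected components of at most $\ell$ nodes each.
Then $\sigma_0(A)\ge(n-1)/(2\ell)$.\hfill$\circ$
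\end{proposition}

\begin{proof}
Let $v$ be the deleted node, and let $\cS$ be $0$-assigning, with $|\cS|=s$.
Let $\cW$ consist of $v$ and the components that meet $\cS$, so that $|\cW|\le s\ell+1$.
In a closed-loop matrix $M$, the remaining nodes are joined to $\cW$ only through $v$, and their rows and columns are unchanged.
A Schur complement gives
\[
\det(z\mathbb I-M)=p\det(z\mathbb I-M[\cW])-g\det(z\mathbb I-M[\cW\setminus\{v\}]),
\]
where the polynomials $p$ and $g$ do not depend on the gains.
So the closed-loop polynomials lie in an affine space of dimension at most $2|\cW|-1$.
Hence, $n\le2s\ell+1$.
\end{proof}

For instance, a bidirectional star with self-loops has $c(\bar A)=1$, but $\sigma_0(\bar A)\ge(n-1)/2$.
The next result shows that, even for $\Delta=1$, stabilization alone can require polynomially many agents.

\begin{proposition}\label{prop:stab}
For every $n\ge3$, there is a weighted directed ring with self-loops that is controllable and observable from any one node, but for which no static controller on $s$ agents with $s^3+s<n$ achieves a spectral radius below $1$.\hfill$\circ$
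\end{proposition}

\begin{proof}
Let $A$ have unit weights on the ring and self-loop weights $a=(a_1,\ldots,a_n)$.
From any one node, its controllability and observability matrices are triangular with unit diagonal after reordering, and so they are nonsingular.

Fix $\cS$ with $s\ge1$ and $s^3+s<n$.
(The empty set is covered by the case $s=1$.)
Some run $\cW$ of consecutive unequipped nodes has length $m\ge(n-s)/s>s^2$.
A closed-loop cycle that meets $\cW$ is either a self-loop or traverses all of $\cW$.
So the closed-loop polynomial for the gain $K$ is
\[
\chi_K=p\,\alpha_K-\psi_K,\qquad p=\prod_{i\in\cW}(z-a_i),
\]
where $\alpha_K$ is monic of degree $n-m$, and neither $\alpha_K$ nor $\psi_K$ depends on $(a_i)_{i\in\cW}$.

Fix the other self-loop weights, and use the Euclidean norm on coefficients.
By compactness of unit spheres, there is $\kappa>0$ with $\|g\alpha\|\ge\kappa\|g\|\|\alpha\|$ for all polynomials $g,\alpha$ of degree at most $n$.
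Let $p_K$ be the monic polynomial of degree $m$ that minimizes $\|p_K\alpha_K-\psi_K-z^n\|$.
This least-squares solution is unique and is a rational function of $K$.
Since $\|\alpha_K\|\ge1$,
\[
\kappa\|p-p_K\|\le\|(p-p_K)\alpha_K\|\le2\|\chi_K-z^n\|.
\]
As $m>s^2$, all the $p_K$ lie in one proper algebraic subset of the monic polynomials of degree $m$.
If $\inf_K\|\chi_K-z^n\|=0$, then $p$ lies in that subset too.
By Fubini's theorem, this happens only for a null set of vectors $a$.

Choose $a$ outside the null sets of all the finitely many $\cS$.
Then the closed-loop polynomials stay away from $z^n$, so all closed-loop spectral radii are at least some $\mu>0$.
The matrix $A/\mu$ has the required properties.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

The first example makes the mechanism of Lemma~\ref{lem:memory} explicit.
The other two apply the results for generic weights.

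\subsection{Example 1}

Consider the directed ring $1\to2\to\cdots\to n\to1$, with unit weights and no self-loops, where $n=k^2+k-1$ and $k\ge2$.
Here $c(A)=1$, but by~\eqref{eq:count} a single agent needs a controller of order at least $n-1$ to place the poles arbitrarily.

Take the last $k-1$ nodes as $\cT$.
Equip them, the node $k^2$, and the nodes $jk+1$ for $0\le j<k$, which makes $2k$ agents.
Once $\cT$ is decoupled, the rest of the network is a shift register of length $k^2$.
Use $\cT$ to realize the transfer function $g_j/r$ from node $k^2$ to the input at node $jk+1$, where $r$ is monic of degree $k-1$ and $\deg g_j\le k-1$.
The closed-loop polynomial is
\[
z^{k^2}r(z)-\sum_{j=0}^{k-1}z^{jk}g_j(z).
\]
Thus $r$ and the $g_j$ are read off from the target in blocks of $k$ coefficients, as in the Paterson--Stockmeyer scheme for evaluating polynomials~\cite{ps}.
For $k=100$, a static gain on $200$ agents places all $10099$ poles, and at least $101$ agents are necessary.

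\subsection{Example 2}

Consider a bidirectional grid with $m\geq2$ rows and $m-1$ columns, with a self-loop at every node and independent weights on all directed edges.
Equip the first agent of each row.
The rows form the forest required by Theorem~\ref{th:forest}, and $(m-1)^2<n$.
Therefore, $\sigma_0(\bar A)=m$.
For almost all weights on a $100\times99$ grid, the $100$ agents along one side place all $9900$ poles by static feedback, and no $99$ agents can.

\subsection{Example 3}

Let $n$ agents with self-loops occupy distinct points of the plane.
Join two agents in both directions, with independent weights, if they are within a common communication range, and suppose that the network is connected.
It contains every Euclidean minimum spanning tree of the points, and one such tree has maximum degree at most $5$~\cite{monma}.
Rooting that tree at a leaf gives $b\le4$ in Corollary~\ref{cor:sharp}.
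Hence, $\sqrt n\le\sigma_0(\bar A)\le\lceil2\sqrt n\rceil+1$, however large the degrees of the network are.

\section{Conclusions}\label{sec:conclusion}

In a network of bounded degree, $\mathcal O(\sqrt n)$ additional equipped agents turn any controllable and observable selection into one that allows arbitrary pole placement by static output feedback.
This holds for all weights, and no network allows it with fewer than $\sqrt n$ agents in total.
The same construction gives the trade-off between equipped agents and controller order up to a constant factor.
For generic weights on strongly connected networks with all self-loops and a Hamiltonian path, the count of parameters is attained to within one agent.

Three questions remain open.
The first is the dependence on the degree: our static upper bound has the term $\Delta\sqrt n$, whereas our lower bounds give $\Delta+\sqrt n$ in the worst case.
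The second is the worst-case number of additional agents needed for static stabilization in discrete time at bounded degree, which we have placed between the orders $n^{1/3}$ and $n^{1/2}$.
The third is how many agents are needed when the size of the gains or the stability margin is prescribed, since our constructions guarantee neither small gains nor a given margin.

\begin{thebibliography}{99}

\bibitem{lin}
C.-T. Lin, ``Structural controllability,'' \emph{IEEE Transactions on Automatic Control}, vol.~19, no.~3, pp. 201--208, 1974.

\bibitem{pequito}
S.~Pequito, S.~Kar, and A.~P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, no.~2, pp. 303--318, 2016.

\bibitem{olshevsky}
A.~Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~1, no.~3, pp. 249--258, 2014.

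\bibitem{ramosnum}
G.~Ramos, D.~Silvestre, and C.~Silvestre, ``The robust minimal controllability and observability problem,'' \emph{International Journal of Robust and Nonlinear Control}, 2021.

\bibitem{source}
G.~Ramos, A.~P. Aguiar, and S.~Pequito, ``Minimum jointly structural input and output selection for strongly connected networks,'' arXiv:2111.13449, 2021.

\bibitem{cowan}
N.~J. Cowan, E.~J. Chastain, D.~A. Vilhena, J.~S. Freudenberg, and C.~T. Bergstrom, ``Nodal dynamics, not degree distributions, determine the structural controllability of complex networks,'' \emph{PLoS ONE}, vol.~7, no.~6, e38398, 2012.

\bibitem{kimura}
H.~Kimura, ``Pole assignment by gain output feedback,'' \emph{IEEE Transactions on Automatic Control}, vol.~20, no.~4, pp. 509--516, 1975.

\bibitem{wang92}
X.~Wang, ``Pole placement by static output feedback,'' \emph{Journal of Mathematical Systems, Estimation, and Control}, vol.~2, no.~2, pp. 205--218, 1992.

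\bibitem{wang96}
X.~A. Wang, ``Grassmannian, central projection, and output feedback pole assignment of linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~41, no.~6, pp. 786--794, 1996.

\bibitem{rsw}
J.~Rosenthal, J.~M. Schumacher, and J.~C. Willems, ``Generic eigenvalue assignment by memoryless real output feedback,'' \emph{Systems \& Control Letters}, vol.~26, pp. 253--260, 1995.

\bibitem{rw}
J.~Rosenthal and X.~A. Wang, ``Output feedback pole placement with dynamic compensators,'' \emph{IEEE Transactions on Automatic Control}, vol.~41, no.~6, pp. 830--843, 1996.

\bibitem{reinschke}
K.~J. Reinschke, ``Algebraic formulation of arbitrary pole assignability by static output feedback,'' \emph{International Journal of Control}, vol.~46, pp. 1947--1977, 1987.

\bibitem{sefik}
A.~\c{S}efik and M.~E. Sezer, ``A structural analysis of the pole shifting problem,'' \emph{Kybernetika}, vol.~27, no.~4, 1991.

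\bibitem{fu}
M.~Fu, ``Pole placement via static output feedback is NP-hard,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~5, pp. 855--857, 2004.

\bibitem{sundaram}
S.~Sundaram and C.~N. Hadjicostis, ``Structural controllability and observability of linear systems over finite fields with applications to multi-agent systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~58, no.~1, pp. 60--73, 2013.

\bibitem{time}
S.~Pequito, V.~M. Preciado, A.-L. Barab\'asi, and G.~J. Pappas, ``Trade-offs between driving nodes and time-to-control in complex networks,'' \emph{Scientific Reports}, vol.~7, 39978, 2017.

\bibitem{han}
Y.~Han, R.~Cheng, and Y.~Zhang, ``Minimum input design with a prescribed structural controllability index,'' arXiv:2612.34159, 2026.

\bibitem{bp}
F.~M. Brasch and J.~B. Pearson, ``Pole placement using dynamic compensators,'' \emph{IEEE Transactions on Automatic Control}, vol.~15, no.~1, pp. 34--43, 1970.

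\bibitem{wcn}
M.~Pajic, S.~Sundaram, G.~J. Pappas, and R.~Mangharam, ``The wireless control network: A new approach for control over networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, no.~10, pp. 2305--2318, 2011.

\bibitem{wh}
J.~C. Willems and W.~H. Hesselink, ``Generic properties of the pole placement problem,'' in \emph{Proceedings of the 7th IFAC World Congress}, 1978, pp. 1725--1729.

\bibitem{ps}
M.~S. Paterson and L.~J. Stockmeyer, ``On the number of nonscalar multiplications necessary to evaluate polynomials,'' \emph{SIAM Journal on Computing}, vol.~2, no.~1, pp. 60--66, 1973.

\bibitem{monma}
C.~Monma and S.~Suri, ``Transitions in geometric minimum spanning trees,'' \emph{Discrete \& Computational Geometry}, vol.~8, pp. 265--293, 1992.

\end{thebibliography}

\end{document}
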